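# Verifiable Differential Privacy By Drawing The Noise First

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who adds secret noise to a statistic can also add a secret bias. Biswas and Cormode ruled this out for counting queries, with a protocol in which $K\ge 1$ provers certify in zero knowledge that a count was perturbed by Binomial noise. We give a short, complete proof of their main theorem. We draw the noise before the protocol starts and derive the public coins from it. Noise bits then behave like data bits, and an adversary learns only how many of the honest parties' bits equal one. The simulator is therefore the protocol itself, run on any bits with the right total. One argument covers every $K$, and it yields perfect rather than computational zero knowledge.

## 1 Introduction

Statistics about people are mostly computed by organisations whose work the public cannot inspect. Differential privacy (DP) protects the individuals behind a statistic by adding random noise to it. Because the noise must stay secret, an observer cannot tell an unlucky draw from a deliberate distortion.

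Biswas and Cormode [BC22] addressed this with *verifiable* DP. Their main theorem (Theorem 4.1 there) says that their protocol $\Pi_{\mathsf{Bin}}$ for noisy counting is complete, computationally sound and computationally zero-knowledge. Most of their proof concerns zero knowledge. It builds a nine-step simulator for two provers and a separate seven-step simulator for one. Each solves the verifier's equation for a commitment that it cannot open. The comparison of the real and simulated distributions, and the case of more provers, are left to the reader.

This paper asks: *does the simulator need to do anything other than run the protocol?* It does not. Our contributions are the following.

1. We derive all three parts of the theorem from one change of variables, for any number of provers and against active adversaries (Section 4). There is a single simulator, and it makes only honest commitments to bits. The simulation is exact.
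2. The theorem does not depend on the privacy analysis of Binomial noise, but its application does. We replace the smoothness lemmas used for this in [BC22] by a short direct calculation (Appendix A).
3. As a supplement, we show that the coin-flipping oracle can be removed from the protocol (Section 5).

The impossibility theorem of [BC22] is a separate result, which we do not treat.

## 2 Preliminaries

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$, $\oplus$ for bitwise XOR, and $|u|$ for the number of ones in a bit string $u$. There are $n\ge1$ clients, $K\ge1$ provers and $n_b\ge 1$ noise bits per prover. These numbers are polynomial in the security parameter $\kappa=\lfloor\log_2 q\rfloor$, where $q>n+Kn_b$ is prime. The counting query is $Q(X)=\sum_i x_i$.

### 2.2 Privacy and Security Background

**Commitments.** Like [BC22], we use Pedersen commitments [Ped91]. The public parameters $\mathsf{pp}$ are a group $\mathbb G$ of order $q$, a generator $g$ and a uniformly random generator $h$. For $m,r\in\mathbb Z_q$ let $\mathrm{Com}(m,r)=g^mh^r$. Three facts are immediate.

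- **(C1)** $\mathrm{Com}:\mathbb Z_q^2\to\mathbb G$ is a homomorphism.
- **(C2)** For each $m$, the map $r\mapsto \mathrm{Com}(m,r)$ is a bijection.
- **(C3)** If $\mathrm{Com}(m,r)=\mathrm{Com}(m',r')$ and $m\ne m'$, then $\log_g h=(m-m')/(r'-r)$.

The discrete log assumption says that non-uniform probabilistic polynomial-time (PPT) algorithms find $\log_g h$ with only negligible probability.

**Oracles.** The theorem of [BC22] is stated relative to two ideal oracles, and so is ours. Given a public commitment $c$, the oracle $\mathcal O_{\mathsf{OR}}$ privately receives $(m,r)$ from its owner. It announces whether $m\in\{0,1\}$ and $c=\mathrm{Com}(m,r)$; if so, we call $c$ *certified*. The oracle $\mathcal O_{\mathsf{morra}}$ announces fresh uniform bits.

**Binomial Mechanism.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\epsilon\Pr[\mathcal M(X')\in S]+\delta$ for all sets $S$ and all $X,X'$ that differ in one entry.

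**Lemma 2.1.** *Let $0<\delta<1$ and suppose $\epsilon=10\sqrt{\ln(2/\delta)/n_b}\le1$. If $Z\sim\mathrm{Binomial}(n_b,\frac12)$, then $Q(X)+Z$ is $(\epsilon,\delta)$-DP on $\{0,1\}^n$.*

The proof is in Appendix A. The derivation in [BC22] also assumes $\epsilon\le1$. We use the lemma only in Corollary 4.2.

## 3 Security Model for Verifiable DP

The clients secret share their inputs among provers $\mathsf{Pv}_1,\dots,\mathsf{Pv}_K$, who interact with a verifier. The trusted curator model is the case $K=1$. The ideal functionality $\mathcal M_{\mathsf{Bin}}$ draws independent $\Delta_1,\dots,\Delta_K\sim\mathrm{Binomial}(n_b,\frac12)$ and sets
$$y=Q(X)+\Delta_1+\dots+\Delta_K .$$
It gives $(y,\Delta_k)$ to $\mathsf{Pv}_k$ and $y$ to the verifier.

An adversary $\mathcal A$, with auxiliary input $\mathsf{aux}$ and random tape $\rho$, controls the provers in a set $I\subseteq[K]$ and possibly the verifier. It may deviate arbitrarily. As in [BC22], aborting does not count as a breach.

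**Soundness.** The verifier should not accept an output different from $\mathcal M_{\mathsf{Bin}}(X,Q)$. Both values are random, so this requirement refers to a joint distribution of the real and ideal experiments. We construct one. In particular, soundness error $\mu$ gives, for every set $S$,
$$\Pr[\text{the verifier accepts an output in }S]\le\Pr[y\in S]+\mu .$$

**Zero Knowledge.** The *view* of $\mathcal A$ consists of its inputs and everything it receives, including the published output. As in the proof in [BC22], the simulator obtains what $\mathcal M_{\mathsf{Bin}}$ gives the corrupted parties, namely $y$ and $\Delta_I=(\Delta_k)_{k\in I}$. It needs $\Delta_I$ because corrupted provers can subtract their own noise from the output.

## 4 Verifiable Binomial Mechanism

### 4.1 An Intuitive Picture

A prover commits to private bits $v$, receives public coins $b$, and uses $u=v\oplus b$ as its noise bits. In this order, a simulator seems to have to commit before it knows what the noise will be. We read the same equation as $b=u\oplus v$. Now $u$ is an input, fixed in advance like the data, and $v$ is a one-time pad that hides it. What remains is a protocol that adds up $n+Kn_b$ fixed bits.

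### 4.2 Main Protocol Description

The protocol $\Pi_{\mathsf{Bin}}$ of [BC22] runs as follows. Throughout, $i\in[n]$, $j\in[n_b]$ and $k\in[K]$. Honest parties choose all $r_{i,k}$ and $s_{j,k}$ independently and uniformly in $\mathbb Z_q$.

1. Client $i$ splits $x_i$ into uniformly random additive shares $x_{i,1},\dots,x_{i,K}\in\mathbb Z_q$. It publishes $c_{i,k}=\mathrm{Com}(x_{i,k},r_{i,k})$, sends $(x_{i,k},r_{i,k})$ to $\mathsf{Pv}_k$, and has $\prod_k c_{i,k}$ certified.
2. $\mathsf{Pv}_k$ draws a uniform $v_k\in\{0,1\}^{n_b}$, publishes $d_{j,k}=\mathrm{Com}(v_{j,k},s_{j,k})$, and has each $d_{j,k}$ certified. If this fails, the verifier rejects.
3. $\mathcal O_{\mathsf{morra}}$ announces $b_k\in\{0,1\}^{n_b}$ for each $k$.
4. $\mathsf{Pv}_k$ publishes
$$y_k=\sum_i x_{i,k}+|v_k\oplus b_k|,\qquad z_k=\sum_i r_{i,k}+\sum_j(-1)^{b_{j,k}}s_{j,k}.\tag{1}$$
5. The verifier accepts, with output $\sum_k y_k$, if for every $k$
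$$\mathrm{Com}(y_k,z_k)=\prod_i c_{i,k}\cdot\prod_j g^{b_{j,k}}\,d_{j,k}^{\,(-1)^{b_{j,k}}}.\tag{2}$$

Clients who fail Step 1 are publicly dropped, so we let $X\in\{0,1\}^n$ list the inputs that remain. The signs in $z_k$ are missing from Line 11 of the protocol as printed in [BC22]. We have restored them, since honest provers would otherwise fail (2).

**Theorem 4.1.** *For every $K\ge1$, every $X$ and every adversary $\mathcal A$, the execution of $\Pi_{\mathsf{Bin}}$ and the ideal values $(y,\Delta_1,\dots,\Delta_K)$ can be defined on one probability space so that the following hold.*

1. ***Completeness.** If all parties are honest, the verifier always accepts and outputs $y$.*
2. ***Computational Soundness.** Suppose the verifier is honest and a PPT adversary $\mathcal A$ controls any $I\subseteq[K]$. Then the verifier accepts an output other than $y$ with probability at most $\mu(\kappa)$, the success probability of a PPT discrete log algorithm that runs $\mathcal A$ once.*
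3. ***Perfect Zero-Knowledge.** Suppose $\mathcal A$ controls the verifier and any $I\subsetneq[K]$. Conditioned on any values of $\mathsf{pp}$, $\rho$ and $\Delta_1,\dots,\Delta_K$, its view is distributed exactly as $\mathsf{Sim}(y,\Delta_I,\rho,\mathsf{aux},\mathsf{pp})$. Here $\mathsf{Sim}$ is a PPT algorithm, independent of $X$, that runs $\mathcal A$ once as a black box.*

**Proof.** Let $u=(u_1,\dots,u_K)$ with $u_k\in\{0,1\}^{n_b}$. Define $\mathsf{Run}(X,u)$ to be the execution in which Step 3 announces
$$b_k=u_k\oplus v_k .$$
Here $v_k$ is the string that $\mathsf{Pv}_k$, honest or not, gave to $\mathcal O_{\mathsf{OR}}$ in Step 2. (Take $v_k=0$ if a corrupted verifier lets a corrupted prover continue uncertified.)

For uniform $u$, this is exactly the real execution. Indeed, $u_k$ is unused until $b_k$ is announced, so $b_k$ is uniform and independent of everything before it. The weights $|u_k|$ are independent Binomials, and we take $\Delta_k=|u_k|$. This defines the probability space.

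**1. Completeness.** For bits, $v\oplus b=b+(-1)^bv$. Hence, by (C1), the pairs $(y_k,z_k)$ computed by (1) from the openings in Steps 1 and 2 satisfy (2). Moreover $\sum_k y_k=Q(X)+\sum_k|u_k|=y$. Honest provers send these pairs.

**2. Soundness.** The same pairs are defined for corrupted provers who pass Step 2, and they have the same two properties. If the verifier accepts an output other than $y$, some prover has therefore sent a solution $(y_k^*,z_k^*)$ of (2) with $y_k^*\ne y_k$. Consider the algorithm that, with $X$ and $\mathsf{aux}$ as advice, plays the clients, the honest parties and the oracles against $\mathcal A$. It knows both solutions, so it obtains $\log_gh$ by (C3).

**3. Zero-Knowledge.** Let $H=[K]\setminus I$, and let $t=Q(X)+\sum_{k\in H}|u_k|$ be the number of ones among the data bits and the honest noise bits.

*Claim. For fixed $(X,u)$, the law of the view in $\mathsf{Run}(X,u)$ depends on $(X,u)$ only through $t$ and $u_I=(u_k)_{k\in I}$.*

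Since $H\neq\emptyset$, the pairs $(x_{i,k},r_{i,k})$ with $k\in I$ are independent and uniform, whatever $X$ is. Fix them, and put $\sigma=\sum_i\sum_{k\in I}x_{i,k}$. Honest parties use the messages of $\mathcal A$ only to decide whether to continue. So their full transcript
$$T=\big((c_{i,k})_i,\ (d_{j,k})_j,\ b_k,\ y_k,\ z_k\big)_{k\in H}$$
can be drawn before $\mathcal A$ starts. The view is then a function of $T$, $u_I$ and the fixed pairs. To find the law of $T$, expose the honest randomness in the following order, each time conditioning on what came before.

- The strings $v_k$ make the $b_k$ independent and uniform.
- The remaining shares make $(y_k)_{k\in H}$ uniform subject to $\sum_{k\in H}y_k=t-\sigma$. This is because $y_k=\sum_i x_{i,k}+|u_k|$, where $(x_{1,k})_{k\in H}$ is uniform subject to its sum and the other terms only translate it.
- The values $r_{i,k}$ and $s_{j,k}$ make all commitments in $T$ independent and uniform, by (C2).

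Finally, each $z_k$ is the unique solution of (2), again by (C2). This description involves $(X,u)$ only through $t$, which proves the claim.

The simulator computes $t=y-\sum_{k\in I}\Delta_k$. It writes down $n+|H|n_b$ bits, of which exactly the first $t$ are ones, and cuts them into a dataset $X'$ and strings $(u'_k)_{k\in H}$. For $k\in I$ it draws $u'_k$ uniformly among the strings of weight $\Delta_k$. It outputs the view of $\mathcal A$ in $\mathsf{Run}(X',u')$.

Given $\Delta_1,\dots,\Delta_K$, the real and simulated runs have the same $t$, and $u_I$ and $u'_I$ have the same law. By the claim, the two views are identically distributed. $\blacksquare$

**Corollary 4.2.** *With the parameters of Lemma 2.1, the view of the verifier and any $K-1$ provers is $(\epsilon,\delta)$-DP, even if they are computationally unbounded.*

**Proof.** Fix an honest prover $k$. The view can be generated from $Q(X)+\Delta_k$ by drawing the other $\Delta$'s and running $\mathsf{Sim}$. Post-processing preserves DP. $\blacksquare$

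**Externally Supplied Client Messages.** In the proof in [BC22], the simulator is handed the clients' commitments and the corrupted provers' shares. Our argument covers this variant too. It shows that $T$ is uniform among the tuples satisfying (2) and $\sum_{k\in H}y_k=t-\sigma$. Equation (2) has exactly one solution $d_{1,k}$ for each choice of the other entries. So, given the $c_{i,k}$, one samples $T$ by drawing those other entries uniformly, subject to the sum, and solving for $d_{1,k}$. This recovers the simulator of [BC22], provided that the coins are drawn before the commitments are computed.

## 5 Removing The Coin Oracle

This section is not needed for Theorem 4.1. If a corrupted verifier chooses the coins, they can no longer be derived from the noise. However, the flip $v\mapsto1-v$ has the fixed point $\frac12\in\mathbb Z_q$, and a simulator that commits to it can ignore the coins.

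**Proposition 5.1.** *Replace Step 3 by one broadcast in which the verifier sends $b_1,\dots,b_K$, chosen uniformly if it is honest. Completeness and soundness are unchanged. The view of an adversary controlling the verifier and $I\subsetneq[K]$ can be simulated exactly, without rewinding, from $t\sim Q(X)+\mathrm{Binomial}(|H|n_b,\frac12)$.*

**Proof.** An honest verifier acts exactly as the oracle did, which gives the first assertion.

Write the noise in (1) as $\sum_j\big(b_{j,k}+(-1)^{b_{j,k}}v_{j,k}\big)$. In this form, (1) makes sense and satisfies (2) for arbitrary field elements. The simulator runs the honest parties with every $v_{j,k}=\frac12$ and with data $(t-|H|n_b/2,0,\dots,0)$, and reports their commitments as certified. Each honest noise term equals $\frac12$ for either value of the coin. So the data and the honest noise add up to $t$.

Let $W$ be the view up to the end of Step 3. In both runs, the honest parties have so far sent only uniform pairs $(x_{i,k},r_{i,k})$ for $k\in I$, the commitments to these, and independent uniform commitments. Hence $W$ has the same law in both. If $\mathcal A$ has aborted, we are done.

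Otherwise, condition on $W$. By (C2), each client's remaining shares are still uniform subject to their sum. In the real run, the honest $v_k$ are also still uniform and independent of these shares, so the real total $Q(X)+\sum_{k\in H}|v_k\oplus b_k|$ has the law of $t$. Given this total, in both runs $(y_k)_{k\in H}$ is uniform subject to summing to $t-\sigma$, and (2) determines the $z_k$. $\blacksquare$

## 6 Related Work

The protocol and the theorem are due to Biswas and Cormode [BC22], and a conference version appeared as [BC23]. Our completeness and soundness arguments use their ideas, namely the homomorphism and binding. The savings come from obtaining the ideal experiment and the simulator from the same object, $\mathsf{Run}(X,u)$. Table 1 compares the two proofs.

| | [BC22] | This paper |
|---|---|---|
| Simulators | Two, for $K=1$ and $K=2$ | One, for all $K$ |
| Simulated commitments | One is solved for and has no known opening | All made honestly |
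| Zero knowledge | Computational; distributions not compared | Perfect |
| Soundness | Three ways to cheat considered in turn | One use of (C3) |
| Privacy of the noise | Two lemmas on smooth distributions | One ratio and one tail bound |

*Table 1: The two proofs.*

Our ingredients are classical. XORing a committed bit with a public one goes back to Blum [Blu83] and to the compiler of Goldreich, Micali and Wigderson [GMW87]. Setting the public coin to $u\oplus v$ is the usual way to simulate such a toss; see Lindell [Lin17]. Running honest parties on dummy inputs is standard in multiparty computation, including the publicly auditable setting of Baum et al. [BDO14]. Dwork et al. [DKM+06] introduced Binomial noise for DP. Appendix A follows their ratio-and-tail method, with the constant that [BC22] derives following Ghazi et al. [GGK+20]. Our contribution is the combination, in which data and noise are interchangeable inputs. We do not know an earlier use of the fixed point in Section 5.

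Other work has mainly pursued different definitions and richer noise. Sabater et al. [SHPR23] sample verifiably from Laplace, Gaussian and other distributions. Bell et al. [BGKW24] introduce random variable commitment schemes and certify the Binomial mechanism for a single curator, also with Pedersen commitments. Meisingseth et al. [MRS25] extend such schemes to all efficiently sampleable distributions. Sun and He [SH25] treat many servers with a semi-honest verifier. We have made a line-by-line comparison only with [BC22].

## 7 Concluding Remarks

Once its noise is drawn first, the verifiable Binomial mechanism is a verifiable sum of bits, and any bits with the same total produce the same view. The proof uses the additive form of the mechanism, in particular to find such bits efficiently. It would be interesting to have an equally short argument for mechanisms without this form, such as the exponential mechanism.

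## A The Binomial Mechanism

**Proof of Lemma 2.1.** Write $N=n_b$ and $a=\sqrt{N\ln(2/\delta)}=N\epsilon/10$, so that $\frac12\le a\le N/10$. For every integer $z$ with $N/2-a\le z\le N$,
$$\frac{\Pr[Z=z]}{\Pr[Z+1=z]}=1+\frac{N+1-2z}{z}\le1+\frac{2a+1}{0.4N}\le1+\frac{10a}{N}\le e^\epsilon .$$
Hoeffding's inequality [Hoe63] gives $\Pr[Z\le N/2-a]\le e^{-2a^2/N}=(\delta/2)^2\le\delta$. Hence, for every set $S$,
$$\Pr[Z\in S]\le e^\epsilon\Pr[Z+1\in S]+\delta .$$
The reflection $z\mapsto N+1-z$ exchanges the laws of $Z$ and $Z+1$, so the same bound holds with their roles reversed. Changing one entry of $X$ changes $Q(X)$ by at most one, and the lemma follows. $\blacksquare$
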